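# What a Probabilistic Label Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic label, such as the fraction of $m$ labelers who vote for a class, costs $m$ ordinary labels. We determine when it is worth that price. Suppose that the class probability lies in a convex regression model with entropy exponent $p$ and satisfies a Tsybakov noise condition with exponent $\gamma$. For every $p$, $\gamma$ and label accuracy, we find, up to logarithmic factors, the smallest excess error attainable with polynomially many calls to the model's regression routine. At a fixed labeling budget, probabilistic labels do not improve the minimax rate. They improve the rate of *efficient* learners by a polynomial factor exactly when $p>2$ or $\gamma(p-1)>2$. With the right number of labelers, which we identify, they remove the whole computational loss. We also give a model-by-model version of this conclusion for symmetric models, and a separation for an explicit semidefinite model under the planted clique conjecture.

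## 1 Introduction

In binary classification, a *clear-cut dataset* attaches one label, 0 or 1, to each instance $x$. A *probabilistic dataset* attaches a *fractional score*, which is a noisy reading of $\eta(x)=P(Y=1\mid x)$. Peng, Wong and Yu [1] proposed fitting a convex regression model to such scores and thresholding the fit at $1/2$. They argued that any convex model can serve, and that the result compares favorably with learning from clear-cut labels.

**Motivation:** This proposal leaves two questions open. The first concerns cost. A score averaged over $m$ labelers uses labels that could have gone to $m$ different instances, so a fair comparison fixes the total number of labels. The second concerns computation. The appeal of a convex model is that it can be fitted efficiently. However, the general procedure known to be optimal for classification searches a net of exponential size [2].

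**Efficient Learning on Probabilistic Labels:** We answer both questions by finding the best excess error that can be obtained from a convex regression routine, as a function of the number of instances and the accuracy of their scores. The benefit of probabilistic labels turns out to be real, and to be computational.

**Contributions:** Firstly, we give an efficient classifier for all convex models, and an unconditional matching lower bound for all learners that use the model through convex optimization (Theorems 4.1 and 4.2). The classifier needs no knowledge of $p$ or $\gamma$, and no density assumption on the features.

Secondly, we deduce exactly when probabilistic labels beat clear-cut labels at a budget of $B$ labels (Corollary 4.4). For example, when $p=4$ and $\gamma=14$, they improve the best efficient rate from $B^{-1/4}$ to $B^{-3/4}$.

Thirdly, we treat individual models. One fixed labeling plan makes a single convex fit nearly minimax optimal for every symmetric model (Theorem 5.1). For an explicit model, the advantage holds against all polynomial-time learners, assuming that planted clique is hard (Theorem 5.2).

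Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 contain the results. Sections 6 and 7 discuss their scope. The proofs are in the appendix.

## 2 Related Work

**2.1 Classification with Non-Classical Labels.** Nguyen et al. [3] learn from the order of fractional scores, and [1] learns from their values. Whether to label an instance repeatedly has been studied empirically [4], for linear models [5], and for comparing two classifiers [6]. Repeating queries in order to remove noise is a familiar device [7, 8], and we use it in Section 5. These works do not determine efficient rates for general regression models.

**2.2 Traditional Classification.** For clear-cut labels, Audibert and Tsybakov [2] established the minimax rate $n^{-(1+\gamma)/(2+p+\gamma)}$. Their classifier minimizes the training error over a net. They expected practical procedures to attain the same rate.

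The best general guarantee for an efficient method that we know of combines least squares bounds [9] with a comparison inequality [10]; see also [11]. Its exponent is
$$\frac{1+\gamma}{2+\gamma}\cdot\frac{2}{p+\max(p,2)}.\tag{2.1}$$
Theorem 4.1 improves on this exponent for every $p$ and every $\gamma>0$.

**2.3 Computation over Convex Models.** Regression oracles are a standard model of efficient learning [12], and lower bounds against optimization oracles appear in [13]. For squared loss, Zhang [14] combined a linear projection with least squares on its complement. Neykov [15] computes good projections for certain type-2 bodies by semidefinite programming, and gives a conditional lower bound based on planted submatrices.

Our Step 2 below has the form of Zhang's estimator. The new point is how the linear part is chosen: it minimizes a Gaussian width while controlling the variance at each instance. Lemma A.2 adapts Pisier's $K$-convexity argument and its known connection with entropy [16, 17]. The reduction in Theorem 5.2 uses a change of measure of the kind developed in [18].

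## 3 Problem Definition

**Traditional Setting:** Instances are drawn independently from an unknown distribution $P$. Write $u=\eta-1/2$ and $h^*=\mathbb I_{u\ge0}$. The excess error of a classifier $h$ is
$$E(h)=2\int |u|\,\mathbb I_{h\ne h^*}\,dP .$$
A *model* $F$ is a convex set of $[0,1]$-valued functions whose restriction to each finite set is closed. We assume that $\eta\in F$, and we make the usual measurability assumptions.

**Our Setting:** We observe independent pairs $(x_i,f_i)$, $i=1,\dots,n$, with $n\ge3$. For a known $\sigma\in(0,1]$ and all real $\lambda$,
$$\mathbb E\big[e^{\lambda(f_i-\eta(x_i))}\mid x_i\big]\le e^{\lambda^2\sigma^2/2}.$$
Our upper bounds use only this condition. Our lower bounds hold for each of two *standard* kinds of score:

- *Gaussian scores*, $f_i\sim\mathcal N(\eta(x_i),\sigma^2)$, as in [1].
- *$m$-labeler scores*, where $f_i$ is the mean of $m$ independent Bernoulli$(\eta(x_i))$ labels and $\sigma=m^{-1/2}$. The case $m=1$ is the clear-cut dataset.

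**Problem:** The learner must make $\mathbb E\,E(h)$ small while accessing $F$ through an oracle. Given points $x_i$ and real targets $y_i$, the *regression oracle* returns some $g\in F$ minimizing $\sum_i(g(x_i)-y_i)^2$. The stronger *convex oracle* returns some minimizer over $F$ of any finite convex function of finitely many values of $g$.

Our algorithms use the regression oracle. Our lower bound allows the convex oracle, so it covers reweighting, convex surrogate losses and iterative schemes built from them. A learner is *efficient* if it makes polynomially many calls.

## 4 Multi-Scale Fractional Score-based Classifier

### 4.1 The Classifier

Let $J=\lceil\log_2n\rceil$ and $t_j=2^{-j}$. Split the data into $J$ batches of size $n'=\lfloor n/J\rfloor$. The classifier maintains an undecided region $U_j$, where $U_1$ is the whole feature space.

In stage $j$, put $t=t_j$ and $\tau=t^2/(32\sigma^2\ln n)$. Let $x_1,\dots,x_N$ be the instances of batch $j$ that lie in $U_j$, and let $f$ be their score vector. Let $K\subseteq[0,1]^N$ be the restriction of $F$ to them. For a standard Gaussian vector $\zeta$, write $w(K)=\mathbb E\max_{v\in K}\langle\zeta,v\rangle$. Solve each of the following convex programs to expected additive accuracy $1/n$.

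1. Among symmetric matrices $0\preceq H\preceq I$, minimize
$$\Phi(H)=w\big((I-H)K\big)+\sigma\sum_i(H_{ii}-\tau)_+ .$$
2. Choose $\hat v\in K$ minimizing $(f-v)^\top(I-H)(f-v)$. Put $\hat\theta=\hat v+H(f-\hat v)$.
3. Choose $g_j\in F$ minimizing $\sum_i(|g(x_i)-\hat\theta_i|-t)_+$.

Set $U_{j+1}=\{x\in U_j:|g_j(x)-1/2|\le6t_j\}$. On $U_j\setminus U_{j+1}$, predict $\mathbb I_{g_j(x)\ge1/2}$. On $U_{J+1}$, predict 1.

When $H\prec I$, Step 2 is Gaussian process regression, the method used in [1], with a prior mean fitted from $F$ and prior covariance $\sigma^2H(I-H)^{-1}$. Step 1 learns this covariance from the features alone. It lets the process fit as much noise as is useful, provided that the error at each instance stays below $t$. Such errors increase the squared loss but cannot change a decision made at scale $t$.

### 4.2 Theoretical Analysis

**DEFINITION 1. (NOISE CONDITION)** For constants $c\ge1$ and $\gamma\ge0$, we require $P(|u|<t)\le ct^\gamma$ for all $t\in(0,1/2)$.

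As in [1], and unlike in [2], the event includes the set where $\eta=1/2$.

**DEFINITION 2. (COMPLEXITY)** Let $D\ge1$ and $p>0$. A model has complexity $(D,p)$ if, for every $\epsilon>0$, its restriction to any $2n$ points has an $\epsilon$-net in the maximum norm of size at most $\exp(D\epsilon^{-p})$.

This holds under the sup-norm entropy assumption of [2]. With $D=O(\ln^2n)$, it also holds when the fat-shattering dimension at scale $\epsilon$ is $O(\epsilon^{-p})$ [19]. Examples are functions of bounded variation on the line ($p=1$) and balls in the Hilbert space of any bounded kernel ($p=2$).

We write $\lesssim$ to hide a factor $C(D\ln n)^C$, where $C$ depends only on $p,\gamma,c$. Put $q=\max(p,2)$ and
$$R(n,\sigma)=n^{-\frac{1+\gamma}{p+\gamma}}+\Big(\frac{\sigma^{q}}{n}\Big)^{\frac{1+\gamma}{p+q+\gamma}}+\Big(\frac{\sigma^{\gamma(p-1)_+}}{n}\Big)^{\frac1{\max(p,1)}} .$$

**THEOREM 4.1. (ERROR BOUND)** *The classifier of Section 4.1 makes $O(n^5\ln n)$ calls to the regression oracle and otherwise runs in polynomial time. For every model of complexity $(D,p)$ and every distribution satisfying the noise condition,*
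$$\mathbb E\,E(h)\lesssim R(n,\sigma).$$

**THEOREM 4.2. (LOWER BOUND)** *There is $C=C(p,\gamma)$ such that the following holds for $n\ge C$, $Q\ge1$ and either standard kind of score. For every learner making at most $Q$ calls to the convex oracle, there are a model of complexity $(1,p)$, an oracle for it, and a distribution satisfying the noise condition with $c=1$, such that*
$$\mathbb E\,E(h)\ge\frac{R(n,\sigma)}{C\ln^{6+6\gamma}(nQ)} .$$
*The learner may know $P$ and may use unlimited computation between calls.*

For comparison we need the rate without computational limits. Its case $\sigma=1$ is the rate of [2].

**THEOREM 4.3. (UNLIMITED COMPUTATION)** *For standard scores and learners that know $F$, the minimax excess error over models of complexity $(1,p)$ is, up to logarithmic factors,*
$$R^*(n,\sigma)=n^{-\frac{1+\gamma}{p+\gamma}}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{1+\gamma}{p+2+\gamma}}+\frac1n .$$
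*The lower bound loses only a constant factor.*

### 4.3 Comparison at Equal Cost

Suppose that $B$ labels are spent on $n=B/m$ instances with $m$ labelers each. Put
$$\varepsilon_B=B^{-\frac{1+\gamma}{2+p+\gamma}},\qquad m^*=B^{\frac2{2+p+\gamma}} .$$

**COROLLARY 4.4. (VALUE OF PROBABILISTIC LABELS)** *Up to logarithmic factors, the following statements hold.*

1. *With unlimited computation, clear-cut labels attain $\varepsilon_B$, and no choice of $m$ does better.*
2. *The best efficient rate with clear-cut labels is*
$$B^{-\min\{1/p,\ (1+\gamma)/(p+q+\gamma)\}}.$$
*This is polynomially worse than $\varepsilon_B$ if and only if $p>2$ or $\gamma(p-1)>2$.*
3. *In that case, efficient learners attain $\varepsilon_B$ with $m\asymp m^*$ labelers. They lose a polynomial factor if $m$ is polynomially smaller or larger.*

*Proof.* The middle term of $R^*(B/m,m^{-1/2})$ equals $\varepsilon_B$ for every $m$, and it dominates at $m=1$. This proves part 1. Part 2 follows by evaluating $R(B,1)$.

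In part 3 we have $p>1$. With $x=m/m^*$,
$$\frac{R(B/m,m^{-1/2})}{\varepsilon_B}=x^{\frac{1+\gamma}{p+\gamma}}+x^{-\frac{(q-2)(1+\gamma)}{2(p+q+\gamma)}}+x^{-\frac{\gamma(p-1)-2}{2p}} .$$
The first exponent is positive, and at least one of the other two is negative. ∎

The table lists the exponent $e$ of the rate $B^{-e}$ in four cases.

| $(p,\gamma)$ | Bound (2.1) | Best efficient, clear-cut | Best efficient, probabilistic | Labelers per instance |
|---|---|---|---|---|
| $(1,2)$ | $1/2$ | $3/5$ | $3/5$ | 1 suffices |
| $(2,8)$ | $9/20$ | $1/2$ | $3/4$ | $B^{1/6}$ |
| $(4,0)$ | $1/8$ | $1/8$ | $1/6$ | $B^{1/3}$ |
| $(4,14)$ | $15/64$ | $1/4$ | $3/4$ | $B^{1/10}$ |

## 5 Individual Models

### 5.1 Every Symmetric Model

Suppose that the feature space contains an *easy instance* $\star$, with $g(\star)=1$ for all $g\in F$. It can carry the mass that the noise condition keeps away from the decision boundary. Call $F$ *symmetric* if it is closed under replacing $g$ by $1-g$ away from $\star$.

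Let $\mathcal M(F,B)$ be the minimax excess error for this particular $F$ under the noise condition. The infimum is over all learners, efficient or not, and all non-adaptive allocations of at most $B$ labels to random instances.

Consider the following plan. For $j\le J=\lceil\log_2B\rceil$, give $m_j=\lceil256\,t_j^{-2}\ln B\rceil$ labelers to each of $n_j=\lfloor B/(Jm_j)\rfloor$ instances. Let $j(i)$ denote the batch of instance $i$. Minimize
$$\max_i\big(|g(x_i)-f_i|-t_{j(i)}/16\big)$$
over $g\in F$ to accuracy $1/(32B)$, and output $h=\mathbb I_{g\ge1/2}$.

**THEOREM 5.1. (MODEL-BY-MODEL OPTIMALITY)** *This learner makes $O(B^3)$ regression calls. For every symmetric model $F$, every $B\ge3$ and every distribution satisfying the noise condition,*
$$\mathbb E\,E(h)\le C(c,\gamma)\,\ln^5B\cdot\mathcal M(F,B)+4/B .$$

No entropy assumption is needed here.

### 5.2 An Explicit Model

Fix $\delta\in(0,1/10)$. Let $s=\lfloor k^{1/2-\delta}\rfloor$ and $B=\lfloor k^{2-\delta}\rfloor$. The *planted clique conjecture* states that no randomized polynomial-time test distinguishes $G(k,1/2)$ from the same graph with a random planted $s$-clique, with error probability tending to zero.

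Let the instances be the pairs of distinct elements of $[k]$, as in link prediction. Consider the model
$$F_k=\big\{\{i,j\}\mapsto\tfrac12-\alpha+2\alpha Z_{ij}\ :\ Z\succeq0,\ \ 0\le Z_{ij}\le1\text{ for all }i,j,\ \ \operatorname{tr}Z\le s\big\}.$$

**THEOREM 5.2. (SEPARATION WITHOUT ORACLES)** *There is $\alpha=\alpha(\delta)>0$ such that the following holds, in the worst case over distributions with $\eta\in F_k$ and $|u|=\alpha$ almost surely.*

1. *With $B$ labels in total and $O(\ln B)$ labelers per instance, expected excess error $\tilde O(k^{-3/2})$ is attainable in polynomial time.*
2. *Under the planted clique conjecture, no learner that trains and predicts in polynomial time attains expected excess error $o(k^{-1-2\delta})$ from $B$ clear-cut labels.*

As $\delta\to0$, these rates approach $B^{-3/4}$ and $B^{-1/2}$.

## 6 Discussion

The rate stated in [1] is $\tilde O(n^{-(2+\gamma)/4})$. By Theorem 4.3, for fixed $\sigma>0$ this rate cannot hold uniformly over the models and distributions considered here. The broader claims of [1] do hold in a precise form: any convex regression routine can be used, and probabilistic labels can give polynomially faster rates.

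Our results have three limitations. Theorem 4.2 concerns black-box access to a worst-case model, so a particular model may admit a better specialized algorithm. We assume that $\eta\in F$ and that the scores are unbiased. We have not optimized the logarithmic factors or the running time, and we report no experiments.

## 7 Conclusion and Future Work

We determined the efficient rate of classification from probabilistic labels over convex models. At equal cost, these labels help exactly when clear-cut labels suffer a computational loss, and they remove all of that loss. It remains open whether symmetry can be dropped from Theorem 5.1, and whether the whole of Theorem 4.2 has a counterpart for explicit models.

## Appendix

Norms without a subscript are Euclidean. In the upper bounds we replace $c$ by $\max(c,2^\gamma)$, so that the noise condition holds for all $t>0$. We often use $(x-y)_+\le x^2/(4y)$ for $y>0$. Put
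$$a=n^{-1/(p+\gamma)},\qquad b=(\sigma^q/n)^{1/(p+q+\gamma)}.$$
The first two terms of $R$ are $a^{1+\gamma}$ and $b^{1+\gamma}$. Note that $b$ lies between $a$ and $\sigma$, and that $R\ge1/n$.

### A.1 Three Lemmas

**LEMMA A.1.** *Let $\hat P$ be the empirical distribution of $n'$ independent instances. Fix a set $U$ and put $\Delta_g=|g-\eta|\,\mathbb I_U$. If $F$ has $s$-nets of size at most $\mathcal N(s)$ on any $2n'$ points, then*
$$\mathbb E\sup_{g\in F}\big[P(\Delta_g>3s)-2\hat P(\Delta_g>s)\big]\le 3\ln\mathcal N(s)/n'.$$
*The supremum is nonnegative, since $\eta\in F$.*

*Proof.* By Jensen's inequality, we may replace $P$ by the empirical distribution $\hat P'$ of a second sample. Pair up the two samples, condition on the unordered pairs, and fix a net on these points. If $v$ is a net element within $s$ of $g$, the bracket is at most $\hat P'(\Delta_v>2s)-2\hat P(\Delta_v>2s)$.

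Multiplied by $n'$, this is a sum of independent terms. Each term is $0$, or $-1$, or uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, the sum $S_v$ satisfies $\mathbb Ee^{S_v/3}\le1$. Hence $\mathbb E\max_vS_v\le3\ln\mathcal N(s)$. ∎

**LEMMA A.2.** *Let $K$ be the restriction of a model of complexity $(D,p)$ to $N\le n$ points. Let $\phi:\mathbb R^N\to K$ be measurable, and put $A=\mathbb E[\phi(\zeta)\zeta^\top]$. The $k$-th largest singular value of $A$ satisfies*
$$s_k\lesssim\sqrt N\,k^{-1/2-1/p}.$$

*Proof.* Let $\phi=\sum_j\phi_j$ be the Hermite decomposition by degree. Then $\phi_1(\zeta)=A\zeta$ and $\sum_j\mathbb E\|\phi_j\|^2\le N$. For $|\rho|\le1/2$, Mehler's formula and convexity give
$$\sum_j\rho^j\phi_j(\zeta)=\mathbb E_{\zeta'}\,\phi\big(\rho\zeta+\sqrt{1-\rho^2}\,\zeta'\big)\in K .$$

Put $\ell=\lceil p^{-1}\log_2n\rceil$. By Bernstein's inequality, polynomials $\pi$ of degree at most $\ell$ satisfy $|\pi'(0)|\le2\ell\max_{[-1/2,1/2]}|\pi|$. By the Hahn–Banach theorem, some signed measure $\nu$ on this interval has total variation at most $2\ell$ and satisfies $\int\pi\,d\nu=\pi'(0)$ for all such $\pi$. Its positive and negative parts have a common mass $\ell_0\le\ell$. Therefore
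$$\psi:=\int\sum_j\rho^j\phi_j\,d\nu(\rho)\in\ell_0(K-K).$$
The difference $\psi-A\zeta$ involves only degrees $j>\ell$, with coefficients of size at most $\ell2^{-\ell}$. So $\mathbb E\|\psi-A\zeta\|^2\le\ell^24^{-\ell}N$.

Take $\epsilon=(D/k)^{1/p}\ge2^{-\ell}$. The set $\ell_0(K-K)$ is covered by at most $e^{2k}$ balls of radius $2\ell\epsilon\sqrt N$. By Markov's inequality, with probability at least $3/4$ the vector $A\zeta$ lies in one of the concentric balls of radius $r=4\ell\epsilon\sqrt N$.

Assume $s_k>0$. If $A\zeta$ lies in a given ball of radius $r$, the projection of $\zeta$ on the top $k$ right singular vectors lies in a given ball of radius $r/s_k$. The $k$-dimensional unit ball has volume at most $(2\pi e/k)^{k/2}$. So this event has probability at most $(\sqrt e\,r/(s_k\sqrt k))^k$. Thus $3/4\le(e^{5/2}r/(s_k\sqrt k))^k$, which gives $s_k\le\frac43e^{5/2}r/\sqrt k$. ∎

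Define $W(N,t)=0$ if $\tau\ge1$. Otherwise put
$$W(N,t)=\begin{cases}(\sigma/t)^{q/p}N^{1-1/p},&p\ge1,\\ \sigma^2t^{-1-p},&p<1.\end{cases}$$
This function is concave and nondecreasing in $N$.

**LEMMA A.3.** *In every stage, $(\sigma/t)\min_H\Phi(H)\lesssim1+W(N,t)$.*

*Proof.* If $\tau\ge1$, take $H=I$. Otherwise write
$$\Phi(H)=\sup_{A,\lambda}\Big[\operatorname{tr}((I-H)A)+\sigma\sum_i\lambda_i(H_{ii}-\tau)\Big].$$
Here $\lambda\in[0,1]^N$, and $A$ ranges over the convex set of matrices in Lemma A.2. The bracket is affine in $H$ and affine in $(A,\lambda)$. By the minimax theorem, it suffices to find a good $H$ for each fixed $(A,\lambda)$.

If $p\ge2$, take $H=0$. The bracket is then at most $\sum_ks_k\lesssim N^{1-1/p}$.

Now let $p<2$. For integers $0\le j<2\log_2n$, put $S_j=\{i:2^{-j-1}<\lambda_i\le2^{-j}\}$. We take $H$ block diagonal. On the indices outside all the $S_j$, let $H$ be the identity. These indices contribute at most $1/n$, which is harmless because $t\ge1/(2n)$.

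Put $\bar r=0$ if $p\ge1$, and $\bar r=t^{-p}$ if $p<1$. For nonempty $S_j$, let $r_j=\tau|S_j|/2+\bar r$. On $S_j$, let $H$ project onto the top $\min(\lfloor r_j\rfloor,|S_j|)$ left singular vectors of $A_{S_jS_j}$. Then
$$\sum_{i\in S_j}\lambda_i(H_{ii}-\tau)\le2^{-j}r_j-2^{-j-1}\tau|S_j|=2^{-j}\bar r .$$
Lemma A.2 applies to $A_{S_jS_j}$, with the map $\mathbb E[\phi_{S_j}\mid\zeta_{S_j}]$. So the trace term of this block is
$$\lesssim\sqrt{|S_j|}\sum_{k>r_j}k^{-1/2-1/p}\lesssim\sqrt{|S_j|}\;r_j^{1/2-1/p}\le\sqrt{2/\tau}\;r_j^{1-1/p}.$$
After multiplication by $\sigma/t\le\tau^{-1/2}$, the whole bracket is
$$\lesssim1+\sigma^2\bar r/t+\tau^{-1}\max_jr_j^{1-1/p}.$$
The lemma follows from $r_j\le\tau N$ when $p\ge1$, and from $r_j\ge t^{-p}$ when $p<1$. ∎

### A.2 Proof of Theorem 4.1

**Error within a batch.** Condition on the earlier stages, on the features of the current batch, and on $H$. Let $\theta=(\eta(x_i))_i$ and $z=f-\theta$. Step 1 does not see $f$, so the $z_i$ remain independent and sub-Gaussian. We have
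$$\hat\theta-\theta=Hz+\beta,\qquad\beta=(I-H)(\hat v-\theta).$$
Comparing $\hat v$ with $\theta$ in Step 2, and using $(I-H)^2\preceq I-H$, gives
$$\mathbb E\|\beta\|^2\le2\,\mathbb E\max_{v\in K}\langle z,(I-H)v\rangle+1/n .$$
Symmetrization and the contraction principle bound the last expectation by $\mathbb E\max_i|z_i-z_i'|$ times the Rademacher average of $(I-H)K$, where $z'$ is an independent copy of $z$. It is therefore $O(\sigma\sqrt{\ln n})\,w((I-H)K)$. Also, $\sum_i(|\beta_i|-t/2)_+\le\|\beta\|^2/(2t)$.

The variable $(Hz)_i$ is sub-Gaussian with variance proxy $\sigma^2(H^2)_{ii}\le\sigma^2H_{ii}$. There are two cases.

- If $H_{ii}\le2\tau$, then $|(Hz)_i|>t/2$ with probability at most $2n^{-2}$. By Cauchy–Schwarz, $\mathbb E(|(Hz)_i|-t/2)_+\le\sqrt2/n$.
- If $H_{ii}>2\tau$, this expectation is at most $\sigma^2H_{ii}/(2t)\le\sigma^2(H_{ii}-\tau)/t$.

Adding these bounds, averaging over $H$ and applying Lemma A.3, we obtain
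$$\mathbb E\sum_i(|\hat\theta_i-\theta_i|-t)_+\lesssim1+\frac\sigma t\,\mathbb E\Phi(H)\lesssim1+W(N,t).\tag{A.1}$$

**Error in the population.** Since $\eta$ competes in Step 3, the triangle inequality gives the same bound for $\mathbb E\sum_i(|g_j(x_i)-\theta_i|-2t)_+$. Put
$$\ell_j=(|g_j-\eta|-6t_j)_+\mathbb I_{U_j},\qquad e_j=\mathbb E\!\int\ell_j\,dP,\qquad\mu_j=\mathbb E\,P(U_j).$$
Batch $j$ is independent of $U_j$. Integrate Lemma A.1 over $s\in[2t_j,1]$, and use the concavity of $W$ together with $\mathbb EN\le n\mu_j$. This gives
$$e_j\lesssim\frac{W(n\mu_j,t_j)+\max(1,t_j^{1-p})}{n}.\tag{A.2}$$

We claim that, for $\max(a,b)\le t\le1$,
$$\frac{W(nt^\gamma,t)+\max(1,t^{1-p})}{n}\lesssim R.\tag{A.3}$$
The second term is at most $1/n+a^{1+\gamma}$. If $p<1$, the first term is at most $\sigma^2b^{-1-p}/n=b^{1+\gamma}$. If $p\ge1$, the first term vanishes unless $t<\sigma\sqrt{32\ln n}$, and in that range it equals $(\sigma^qt^{\gamma(p-1)-q}/n)^{1/p}$. This expression is a power of $t$. It equals $b^{1+\gamma}$ at $t=b$, and it equals the third term of $R$ at $t=\sigma$. This proves (A.3).

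**Induction over stages.** Let $C_1=2^\gamma(13^\gamma c+1)$. By (A.2) and (A.3), there is $1\le\Lambda\lesssim1$ such that $e_j\le\Lambda R$ whenever $\mu_j\le C_1t_j^\gamma$ and $t_j\ge\max(a,b)$.

Let $k$ be the largest $j\le J$ with $t_j^{1+\gamma}\ge\Lambda R$. If there is none, the error bound is trivial. Otherwise $t_k\ge\max(a,b)$. Moreover $t_k^{1+\gamma}\le2^{1+\gamma}\Lambda R$, by maximality if $k<J$, and because $t_J\le1/n\le R$ if $k=J$.

We have $\mu_1\le C_1t_1^\gamma$. Suppose that $j\le k$ and $\mu_j\le C_1t_j^\gamma$. Then $e_j\le\Lambda R\le t_j^{1+\gamma}$. On $U_{j+1}$ we have $|u|\le12t_j+\ell_j$, so
$$\mu_{j+1}\le c(13t_j)^\gamma+e_j/t_j\le C_1t_{j+1}^\gamma .$$
Thus these bounds hold for all $j\le k$. Wherever $h\ne h^*$ in $U_j\setminus U_{j+1}$, we have $|g_j-\eta|>6t_j+|u|$, and hence $|u|\le\ell_j$. Therefore
$$\mathbb E\,E(h)\le2\sum_{j\le k}e_j+2(12t_k\mu_{k+1}+e_k)\lesssim R .$$

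**Running time.** One regression call is a Euclidean projection onto $K$. We use two standard facts [20] for a domain of diameter $\Delta$. After $T$ steps, projected stochastic subgradient descent has expected error $O(\Delta G/\sqrt T)$, where $G^2$ bounds the second moment of the subgradients. For an $O(1)$-smooth objective, projected gradient descent has error $O(\Delta^2/T)$.

All three domains have diameter at most $\sqrt n$. Step 2 is smooth and needs $O(n^2)$ calls. Step 3 has $G\le\sqrt n$ and needs $O(n^4)$ calls. One more call converts its solution in $K$ into a function in $F$.

In Step 1, subtract $\|v\|^2/(2n^2)$ inside the maximum over $v\in K$. This changes $\Phi$ by at most $1/(2n)$. The maximizer $v$ is now the projection of $n^2(I-H)\zeta$ onto $K$. A stochastic subgradient is
$$-\tfrac12(\zeta v^\top+v\zeta^\top)+\sigma\operatorname{diag}(\mathbb I_{H_{ii}>\tau}),$$
so $G=O(n)$. Projection onto $\{0\preceq H\preceq I\}$ clips eigenvalues. Hence $O(n^5)$ calls suffice in each stage. ∎

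### A.3 Proof of Theorem 4.3

**Upper bound.** Replace Steps 1 and 2 by a search over a $(t/4)$-net $V$ of $K$. For $v,v'\in V$, let $y_{vv'}$ have coordinates $\operatorname{sign}(v_i-v_i')(|v_i-v_i'|-t/2)_+$. Choose $\hat\theta\in V$ minimizing
$$T(v)=\max_{v'\in V}\Big[\langle y_{vv'},v-f\rangle-\tfrac t4\|y_{vv'}\|_1-\tfrac14\|y_{vv'}\|^2\Big].$$
Put $Z=\max_{v,v'}[\langle y_{vv'},z\rangle-\|y_{vv'}\|^2/4]$. Sub-Gaussianity gives $\mathbb Ee^{Z/(2\sigma^2)}\le|V|^2$, so $\mathbb EZ\lesssim\sigma^2t^{-p}$.

Let $v^*\in V$ be within $t/4$ of $\theta$. Since $y_{vv'}=-y_{v'v}$, we have $T(v^*)\le Z$. For $y=y_{\hat\theta v^*}$, the identity $\langle y,\hat\theta-v^*\rangle=\|y\|^2+\frac t2\|y\|_1$ gives $T(\hat\theta)\ge\|y\|^2/2-Z$. Thus $\|y\|^2\le4Z$. Also,
$$(|\hat\theta_i-\theta_i|-t)_+\le(|y_i|-t/4)_+\le y_i^2/t .$$
So (A.1) holds with $W=\sigma^2t^{-1-p}$. The rest of the error analysis in Section A.2 applies, with $b_*=(\sigma^2/n)^{1/(p+2+\gamma)}$ in place of $b$ and $R^*$ in place of $R$.

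**Lower bound.** We use Assouad's method.

**LEMMA A.4.** *Let $t\le1/4$. Suppose that $F$ realizes every vector in $\{1/2\pm t\}^M$ on $M$ instances, by functions equal to 1 at $\star$. There is an absolute constant $c_0>0$ such that, with $n$ standard scores, the minimax excess error is at least*
$$c_0\min\{t^{1+\gamma},\ (tM/n)\max(1,\sigma^2/t^2)\}.$$
*With any non-adaptive allocation of $B$ labels, it is at least $c_0\min\{t^{1+\gamma},M/(tB)\}$.*

*Proof.* Spread mass $\mu\le t^\gamma$ evenly over the $M$ instances, and put the rest on $\star$. The noise condition holds with $c=1$.

Consider the laws of the data under two sign vectors that differ in one place. Their total variation distance is at most $n\mu/M$. Their Kullback–Leibler divergence is at most $22t^2(\mu/M)\,n/\sigma^2$. For an allocation of $B$ labels, it is at most $22t^2(\mu/M)B$.

Take the largest $\mu\le t^\gamma$ for which one of these bounds is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Under uniformly random signs, each of the $M$ instances is misclassified with probability at least $1/4$. The average excess error is at least $t\mu/2$. ∎

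Let $\bar t=\min(1/4,p^{1/p}/2)$. For $t\le\bar t$, take the cube model $[1/2-t,1/2+t]^M$ with $M=\lfloor p(2t)^{-p}\rfloor\ge1$. For $\epsilon<t$, its log covering number is at most $M\ln(2t/\epsilon)\le\epsilon^{-p}$. So it has complexity $(1,p)$. The choices $t=\bar ta$, $t=\bar tb_*$ and $t=\bar t$ give the three terms of $R^*$. ∎

### A.4 Proof of Theorem 4.2

We add one random vertex to an $\ell_p$ ball. The scores say too little about this vertex for any oracle call to expose it.

**LEMMA A.5.** *Let $p>1$, $L=\ln(nQ)$, $0<t\le\sigma L^{-6}$ and $M=\lceil nt^\gamma\rceil$. Suppose that*
$$1/n\le\kappa\le1/2,\qquad\kappa t^2M^{1/p}\le\sigma L^{-6}.$$
*For large $n$, every learner making at most $Q$ calls has expected excess error at least $\kappa t^{1+\gamma}/4$ on some instance of the kind described in Theorem 4.2.*

*Proof.* **The instance.** Put mass $t^\gamma/M$ on each $i\in[M]$, and the rest on $\star$. Let $\xi_1,\dots,\xi_M$ be independent. Each equals $2t$ or $-2t$ with probability $\kappa/2$ each, and equals 0 otherwise. With $r=L^{-2}$, put
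$$K_0=\{v:\|v\|_p\le r\},\qquad K_\xi=\operatorname{conv}(K_0\cup\{\xi\}).$$
The model consists of the functions with $g(\star)=1$ and $g(i)=1/2+t+v_i$, for $v\in K_\xi$. The truth corresponds to $v=\xi$. Thus $u(i)\in\{-t,t,3t\}$, and the noise condition holds with $c=1$.

**Its complexity.** Since $2t\le r$, one net point suffices when $\epsilon\ge r$. For $\epsilon<r$, write $v=v_0+\lambda\xi$ with $v_0\in K_0$ and $\lambda\in[0,1]$. Round $v_0$ toward zero to multiples of $\epsilon/2$, and round $\lambda$ down to a multiple of $\epsilon/(2r)$. The total error is at most $\epsilon$.

The resulting integer vector has $\ell_1$ norm at most $k=(2r/\epsilon)^p$. So there are at most $(2M+1)^k(k+1)$ outcomes. For large $n$, this is at most $\exp(\epsilon^{-p})$.

**The posterior.** Let $G$ be the event that each $i\in[M]$ is drawn at most $2\ln n$ times, and that all scores at these instances are within $3\sigma\sqrt{\ln n}$ of $1/2$. Each $i$ is drawn at most once in expectation, so $G$ has probability at least $1/2$ for large $n$.

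Consider the log-likelihood of a score $f$ as a function of its mean $\vartheta\in[1/2-t,1/2+3t]$. Its derivative is $(f-\vartheta)/\sigma^2$ for Gaussian scores, and $m(f-\vartheta)/(\vartheta(1-\vartheta))$ for $m$-labeler scores. On $G$, both are at most $24\sqrt{\ln n}/\sigma$ in absolute value. So the log-likelihood ratio between any two values of $\xi_i$ is at most
$$192(\ln n)^{3/2}t/\sigma\le\delta:=L^2t/\sigma\le L^{-4}.$$

Condition on data in $G$. The $\xi_i$ remain independent, and each of the values $\pm2t$ has probability in $[\frac\kappa2e^{-\delta},\frac\kappa2e^{\delta}]$. The posterior mean $\bar\xi$ therefore satisfies
$$\|\bar\xi\|_p\le4t\kappa\delta M^{1/p}\le4L^{-4}\le r/2 .$$
Let $p'$ be the exponent conjugate to $p$, and fix $y$ with $\|y\|_{p'}=1$. Then $\|y\|_\infty\le1$ and $\|y\|^2\le\|y\|_1\le M^{1/p}$. So $\langle y,\xi-\bar\xi\rangle$ has variance at most $8\kappa t^2M^{1/p}\le8L^{-6}$, and its summands are bounded by $4t$. Bernstein's inequality and scaling give, for every fixed $y$,
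$$\Pr\big(\langle y,\xi\rangle>r\|y\|_{p'}\ \big|\ \text{data}\big)\le e^{-L^2/72}.\tag{A.4}$$

**The oracle.** Fix an oracle for $K_0$. Let the oracle for $K_\xi$ return the same answer whenever that answer is also optimal over $K_\xi$.

Fix the data in $G$ and the learner's random bits. Run the learner with the oracle for $K_0$, for at most $Q$ calls. This run has no further dependence on $\xi$.

Suppose that a query $\Psi$ receives the answer $v_0$. By optimality there is a subgradient $-y\in\partial\Psi(v_0)$ with $\langle y,v_0\rangle=\max_{v\in K_0}\langle y,v\rangle=r\|y\|_{p'}$. If $\langle y,\xi\rangle\le r\|y\|_{p'}$, the same subgradient certifies that $v_0$ is optimal over $K_\xi$. By (A.4), the real run therefore differs from this run with probability at most $Qe^{-L^2/72}\le\kappa/12$.

In the run with $K_0$, each $i$ is misclassified with posterior probability at least $\kappa/3$, because $\xi_i=2t$ and $\xi_i=-2t$ have opposite Bayes labels. So the real run misclassifies an expected fraction at least $\kappa/4$ of $[M]$. Multiplying by $\Pr(G)\cdot2t\cdot t^\gamma$ gives the claimed bound on average over $\xi$, and hence for some $\xi$. ∎

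We can now finish the proof. If $p\le1$, then $R=R^*$. If $p>1$ and $\sigma\le a$, then $R\le3a^{1+\gamma}$. Theorem 4.3 covers both cases. It also always supplies the first term of $R$, and it supplies the second term when $p\le2$. So assume that $p>1$ and $\sigma\ge a$. Then $a\le b\le\sigma$.

*The third term.* Take $t=\sigma L^{-6}$ and $\kappa=\min\{1/2,\,1/(tM^{1/p})\}$. The hypotheses of Lemma A.5 hold. Since $\sigma\ge a$, we have $M\le2n\sigma^\gamma$ and $\sigma\ge(n\sigma^\gamma)^{-1/p}$. Hence
$$\kappa t^{1+\gamma}\ge\tfrac12L^{-6-6\gamma}\,\sigma^\gamma(n\sigma^\gamma)^{-1/p}=\tfrac12L^{-6-6\gamma}\big(\sigma^{\gamma(p-1)}/n\big)^{1/p}.$$

*The second term, for $p>2$.* Take $t=bL^{-6}$ and $\kappa=1/2$. We have $M\le2nb^\gamma$ and $b^2(nb^\gamma)^{1/p}=\sigma$, so the hypotheses hold again. Here $\kappa t^{1+\gamma}=\frac12L^{-6-6\gamma}b^{1+\gamma}$. ∎

### A.5 Proof of Theorem 5.1

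Let $d(t)$ be the fat-shattering dimension of $F$. It is the largest size, possibly infinite, of a set on which $F$ realizes every sign pattern with margin $t$ around some fixed vector $v$.

On such a set, convexity implies that $F$ realizes the whole cube $v+[-t,t]^M$, as one sees by comparing support functions. By symmetry it also realizes $1-v+[-t,t]^M$. By averaging, it realizes $1/2+[-t,t]^M$. Lemma A.4 gives
$$\mathcal M(F,B)\ge c_0\min\{t^{1+\gamma},\,d(t)/(tB)\}\qquad(0<t\le1/4).\tag{A.5}$$

By Hoeffding's inequality, with probability at least $1-2/B$, every score in batch $j$ is within $t_j/16$ of its mean, for all $j$. On this event, $|g-\eta|\le3t_j/16<t_j/4$ on batch $j$. The failure event and the region $|u|<t_J$ together contribute at most $4/B$ to the excess error.

Consider the shell $t_j\le|u|<2t_j$, and put $d_j=d(t_j/16)$. If $d_j=0$, symmetry shows that the shell contains at most $\star$, which is classified correctly. So assume that $d_j\ge1$.

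A mistake in the shell requires $|g-\eta|\ge t_j$. We use the following covering bound [19]: on $N$ points, $F$ has an $\epsilon$-net in the maximum norm of log size $O((1+d(\epsilon/4))\ln^2(2N/\epsilon))$. By Lemma A.1 with $s=t_j/4$, the expected mass of these mistakes on the good event is
$$O(d_j\ln^2B/n_j)=O\big(d_j\ln^4B/(t_j^2B)\big).$$
If $n_j=0$, the last bound holds trivially. The shell also has mass at most $c(2t_j)^\gamma$. By (A.5) with $t=t_j/16$, the shell therefore contributes $O(\ln^4B)\,\mathcal M(F,B)$. Summing over $j$ proves the bound.

The objective is 1-Lipschitz on a set of diameter at most $\sqrt B$, so $O(B^3)$ projected subgradient steps suffice. ∎

### A.6 Proof of Theorem 5.2

Put $r=\lceil3/\delta\rceil$. Choose $\alpha\in(0,1/4)$ with $\big(\frac{1+2\alpha}{1-2\alpha}\big)^r\le2$.

**Part 1.** Write $Z$ as the Gram matrix of vectors of length at most 1, and fix $\epsilon>0$. Replace the vectors shorter than $\epsilon$ by zero. At most $s/\epsilon^2$ vectors remain. By the Johnson–Lindenstrauss lemma, they can be mapped into dimension $O(\epsilon^{-2}\ln k)$ and rounded to a Euclidean $\epsilon$-net of the ball of radius 2. Altogether, inner products change by $O(\epsilon)$. So at every fixed radius, the log covering number of $F_k$ is $O(s\ln k)$.

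Run the learner of Section 5.1 using only the batch with $t_j\le\alpha<2t_j$. This batch has $O(\ln B)$ labelers per instance, and the fit is a semidefinite program. As in Section A.5, Lemma A.1 gives expected excess error $\tilde O(s/B)=\tilde O(k^{-3/2})$.

**Part 2.** Given a graph on $[k]$, draw $B$ pairs uniformly with replacement. With probability $1-O(k^{2-\delta r})=1-o(1)$, no pair occurs more than $r$ times.

For a pair that occurs $\ell\le r$ times, let $P_\pm=\text{Bernoulli}(1/2\pm\alpha)^{\otimes\ell}$. By the choice of $\alpha$, the measure $2P_--P_+$ is a probability distribution. Draw the pair's labels from $P_+$ if it is an edge, and from $2P_--P_+$ otherwise.

Suppose that the graph has a planted clique $S$. Pairs inside $S$ then receive labels from $P_+$, and all other pairs independently receive labels from $P_-$. Up to an event of probability $o(1)$, this is a clear-cut dataset for $Z=\mathbb I_S\mathbb I_S^\top$.

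A learner with expected excess error $o(k^{-1-2\delta})=o(s^2/k^2)$ misclassifies $o(s^2)$ pairs, with probability $1-o(1)$. Let $T$ be the set of vertices that lie in at least $s/2$ pairs classified as 1. Each vertex of $T\triangle S$ lies in at least $s/2-1$ misclassified pairs, so $|T\triangle S|=o(s)$. Thus $|T|\ge s/2$, and $T$ has edge density at least $3/4$ in the input graph.

By Hoeffding's inequality and a union bound, $G(k,1/2)$ contains such a set with probability at most $\sum_{\ell\ge s/2}k^\ell e^{-\ell(\ell-1)/16}=o(1)$. Checking the size and density of $T$ therefore detects the planted clique in polynomial time, contrary to the conjecture. ∎
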